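\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RBM}{\operatorname{RBM}_{\X,\Y}}
\newcommand{\rank}{\operatorname{rank}}

\title{\Large\bf Dimension of Discrete Restricted Boltzmann Machines\\ via Point Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the dimension theorem of Mont\'ufar and Morton for
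restricted Boltzmann machines with discrete units.
We evaluate the Jacobian of a polynomial parametrization at one point, where each
non-zero state of each hidden unit contributes a point mass, and read off its rank.
No tropical geometry, slicings of polytopes, or results on secant varieties are needed.
In addition, we derive their approximation bound from the same parametrization.
\end{abstract}

\section{Introduction}

A discrete restricted Boltzmann machine (RBM) is a model for the joint distribution of
finite-valued visible variables, each of which interacts with every member of a layer of
finite-valued hidden variables. Binary RBMs and na\"ive Bayes models are special cases.
\citet{MM15} proved two general theorems about these models.
One bounds the approximation error.
The other gives the dimension under packing or covering conditions on Hamming balls.
Most of the machinery of their paper serves the dimension theorem, which we regard as its
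main result.

Their proof follows the tropical method of \citet{Draisma} and \citet{CMS}, and has four
ingredients. The Bieri--Groves theorem reduces the problem to a tropical model.
The linear pieces of that model are described by slicings of a product of simplices.
Slicings by parallel hyperplanes are realized by normal fans of simplices.
Finally, the ranks of the slices are found from the affine hulls of Hamming spheres.
\citet{MM17} later replaced the first ingredient by a limit of the Jacobian at large
parameters, keeping the slicings. They also settled the dimension of all binary RBMs.
More recently, \citet[Theorem~4.3]{AMO} bounded the dimension of Hadamard products of secant
varieties of toric varieties, a class that includes the Zariski closures of discrete RBMs,
in terms of the dimensions of higher secant varieties.
Those dimensions then have to be found separately.

We work directly with the RBM and use none of these steps.
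In polynomial coordinates there is a point at which the partial derivatives in the hidden
units' parameters are multiples of standard basis vectors, so that the rank can be counted.
Differentiating at point masses is an established idea for na\"ive Bayes models, where it is
known as the rook covering argument \citep[see][]{Ehrenborg,CGG}.
The product rule for tangent spaces of Hadamard products is also known
\citep[Lemma~2.12]{BCK}.
Our observation is that the rook argument applies to the whole product at once, provided that
one summand in each factor is kept equal to the constant function $1$.
The other factors then merely rescale the basis vectors.

\medskip

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:rbm} defines the model and its polynomial parametrization.
Section~\ref{sec:approx} proves the approximation bound (Theorem~\ref{thm:approx}) by a
shortened form of the known argument; it is independent of what follows.
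Section~\ref{sec:dim} states the dimension theorem (Theorem~\ref{thm:dim}).
Section~\ref{sec:points} computes the Jacobian (Proposition~\ref{prop:rank}) and deduces the
theorem, together with a version in terms of codes (Corollary~\ref{cor:codes}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Independence models}

Let $\X=\X_1\times\cdots\times\X_n$, where $\X_i=\{0,\ldots,r_i-1\}$ and $r_i\geq2$ for
$i\in[n]:=\{1,\ldots,n\}$.
Functions on $\X$ are multiplied and divided entry-wise, and $\delta_z$ is the indicator
function of a point $z$, called a \emph{point mass}.

Let $V\subseteq\R^\X$ be the span of the indicators $\one_{\{x_i=a\}}$, $i\in[n]$,
$a\in\X_i$. The constant $1$ and the indicators with $a\neq0$ form a basis, so $V$ has
dimension
\[
d_\X=1+\sum_{i\in[n]}(r_i-1).
\]
These basis functions are the rows of the sufficient statistics matrix $A^{(\X)}$ of the
independence model. For $\Z\subseteq\X$, let $\rank(\Z)$ be the rank of the columns
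$A^{(\X)}_x$, $x\in\Z$. Equivalently, it is the dimension of the space $V|_\Z$ of restrictions
to $\Z$. The set $\Z$ has \emph{full rank} if $\rank(\Z)=d_\X$.

A \emph{product function} is a function $f(x)=\prod_i w_i(x_i)$ with non-negative factors
$w_i$. Point masses are examples. The strictly positive product functions are exactly the
functions $e^v$ with $v\in V$.

\subsection{Hamming balls}

The Hamming ball $B(c,\rho)$ consists of the points of $\X$ that differ from $c$ in at most
$\rho$ coordinates. We call $B(c,1)$ a \emph{unit ball}. Every unit ball has exactly $d_\X$
elements.

\section{Discrete restricted Boltzmann machines}\label{sec:rbm}

Let $\Y=\Y_1\times\cdots\times\Y_m$, where $\Y_j=\{0,\ldots,s_j-1\}$ and $s_j\geq2$, and
define $d_\Y$ and $A^{(\Y)}$ as above. The model $\RBM$ consists of the probability
distributions on $\X$ proportional to
\begin{equation}\label{eq:def}
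x\mapsto\sum_{y\in\Y}\exp\big\langle\theta,A^{(\X)}_x\otimes A^{(\Y)}_y\big\rangle,
\qquad\theta\in\R^{d_\X d_\Y}.
\end{equation}
Let $\Cone$ be the set of the unnormalized functions~\eqref{eq:def}.
One entry of $\theta$ only rescales the function, so $\Cone=\{tp\colon t>0,\ p\in\RBM\}$ and
$\dim(\Cone)=\dim(\RBM)+1$.
As usual, the dimension of these semialgebraic sets is the largest rank attained by the
Jacobian of a smooth parametrization.

\subsection*{Polynomial parametrization}

Index the non-zero states of the hidden units by
\[
K=\{(j,b)\colon j\in[m],\ 1\leq b\leq s_j-1\},\qquad |K|=d_\Y-1.
\]
The exponent in eq.~\eqref{eq:def} is $v_0(x)+\sum_{(j,b)\in K}\one_{\{y_j=b\}}v_{jb}(x)$,
where $v_0$ and the $v_{jb}$ are arbitrary elements of $V$.
Put $f_k=e^{v_k}$ and sum over each $y_j$. The result is
\begin{equation}\label{eq:F}
F=f_0\,G_1\cdots G_m,\qquad
G_j=1+\sum_{b=1}^{s_j-1}f_{jb},\qquad
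f_k(x)=\prod_{i\in[n]}w_{k,i}(x_i).
\end{equation}
We regard $F$ as a polynomial map with values in $\R^\X$, in the variables $w_{k,i}(a)$ for
$k\in\{0\}\cup K$, $i\in[n]$, and $a\in\X_i$. It maps the open positive orthant onto $\Cone$.
The next lemma allows us to set variables to zero.

\begin{lemma}\label{lem:boundary}
If $w$ has non-negative entries, then $F(w)$ lies in the closure of $\Cone$, and the Jacobian
of $F$ at $w$ has rank at most $\dim(\RBM)+1$.
\end{lemma}
\begin{proof}
There are strictly positive points arbitrarily close to $w$. The map $F$ is continuous, and a
minor of its Jacobian that is non-zero at $w$ is non-zero near $w$.
\end{proof}

\section{Approximation errors}\label{sec:approx}

In this section we bound $D(p\|\RBM)=\inf_{q\in\RBM}D(p\|q)$, where
$D(p\|q)=\sum_{x\colon p(x)>0}p(x)\log\frac{p(x)}{q(x)}$ is the Kullback--Leibler divergence.
The construction with disjoint supports is that of \citet{MRA}, \citet{Montufar14}, and
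\citet{MM15}. The only saving here is that a pointwise inequality replaces their passage
through partition models and the formula for the maximal divergence from such a model.

\begin{theorem}[\citet{MM15}]\label{thm:approx}
Let $\Lambda\subseteq[n]$ satisfy $\prod_{i\notin\Lambda}r_i\leq d_\Y$.
Then every distribution $p$ on $\X$ satisfies
\[
D(p\|\RBM)\leq\log L,\qquad L=\frac{\prod_{i\in\Lambda}r_i}{\max_{i\in\Lambda}r_i},
\]
where $L=1$ if $\Lambda$ is empty.
In particular, $\RBM$ is dense in the probability simplex if $d_\Y\geq|\X|/\max_i r_i$.
\end{theorem}
\begin{proof}
An empty $\Lambda$ can be replaced by a singleton. Choose $\ell\in\Lambda$ with $r_\ell$
maximal, and let $q$ be the average of $p$ over the $L$ joint values of the coordinates in
$\Lambda\setminus\{\ell\}$. Then $p\leq Lq$, and so $D(p\|q)\leq\log L$.

Split $q=g_0+\sum_{k\in K}g_k$ according to the value of $(x_i)_{i\notin\Lambda}$, adding zero
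terms if there are fewer than $d_\Y$ values. The terms have disjoint supports. Each is a
product function, since $q$ depends only on $x_\ell$ once $(x_i)_{i\notin\Lambda}$ is fixed.
Obtain $f_0$ by adding $\varepsilon>0$ to every factor of $g_0$, and put $f_k=g_k/f_0$ for
$k\in K$. All cross terms in $G_1\cdots G_m$ vanish, so
\[
F=f_0\Big(1+\sum_{k\in K}f_k\Big)=f_0+\sum_{k\in K}g_k\longrightarrow q
\qquad(\varepsilon\to0).
\]
By Lemma~\ref{lem:boundary} and normalization, $q$ is a limit of distributions in $\RBM$.
Since $q$ is positive wherever $p$ is, $D(p\|\cdot)$ is continuous at $q$, and the bound
follows. For the last assertion take $\Lambda=\{\ell\}$ with $r_\ell=\max_i r_i$, so that
$q=p$.
\end{proof}

\section{Dimension}\label{sec:dim}

In this section we turn to the main theorem. The set $\Cone\subseteq\R^\X$ is smoothly
parametrized by the $d_\X d_\Y$ entries of $\theta$, and hence
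\begin{equation}\label{eq:upper}
\dim(\RBM)+1\leq\min\{d_\X d_\Y,\,|\X|\}.
\end{equation}
The theorem gives two conditions under which equality holds.

\begin{theorem}[\citet{MM15}]\label{thm:dim}
\mbox{}
\begin{enumerate}
\item[(i)] Suppose that there are pairwise disjoint balls $B(z_j,2s_j-3)$, $j\in[m]$, and that
the complement of their union in $\X$ has full rank. Then
\[
\dim(\RBM)=d_\X d_\Y-1.
\]
\item[(ii)] Suppose that $\X$ is a union of $m$ unit balls. Then
\[
\dim(\RBM)=|\X|-1.
\]
\end{enumerate}
\end{theorem}

Full rank has to mean rank $d_\X$ here, as in Section~\ref{sec:prelim}.
Linear independence of the columns would not suffice: for $\X=\{0,1\}^2$ and $\Y=\{0,1\}$ the
complement of a unit ball is a single point, while $d_\X d_\Y>|\X|$.

In view of eq.~\eqref{eq:upper}, only the lower bounds need proof.
Both come from one evaluation of the Jacobian, carried out in the next section.

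\section{Point masses}\label{sec:points}

\begin{proposition}\label{prop:rank}
Let $c_k$, $k\in K$, be any points of $\X$, and let $U=\bigcup_{k\in K}B(c_k,1)$. Then
\[
\dim(\RBM)+1\geq|U|+\rank(\X\setminus U).
\]
\end{proposition}
\begin{proof}
In eq.~\eqref{eq:F}, let every $w_{0,i}$ be the constant $1$, and for $k\in K$ let $w_{k,i}$ be
the indicator of the $i$-th entry of $c_k$. Thus $f_0=1$ and $f_k=\delta_{c_k}$.
Every $G_j$ is strictly positive, and $F=1$ outside $U$.
At this point, for $k=(j,b)\in K$,
\[
\frac{\partial F}{\partial w_{k,i}(a)}=\frac{F}{G_j}\,\delta_z
\qquad\text{and}\qquad
\frac{\partial F}{\partial w_{0,i}(a)}=F\,\one_{\{x_i=a\}},
\]
where $z$ is $c_k$ with its $i$-th entry set to $a$.

A derivative of the first kind is a positive multiple of $\delta_z$, and $z$ runs through
$B(c_k,1)$ as $i$ and $a$ vary. So these derivatives span all functions supported on $U$.
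The derivatives of the second kind agree with the indicators $\one_{\{x_i=a\}}$ outside $U$,
so their restrictions to $\X\setminus U$ span $V|_{\X\setminus U}$.
The Jacobian therefore has rank $|U|+\rank(\X\setminus U)$, and Lemma~\ref{lem:boundary}
applies.
\end{proof}

It remains to choose the points $c_k$.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
For (i), we place $s_j-1$ disjoint unit balls inside $B(z_j,2s_j-3)$.
If $s_j=2$, take $c_{j1}=z_j$. Let $s_j\geq3$.
The ball $B(z_j,2s_j-3)$ has non-empty complement, so $n\geq2(s_j-1)$.
For $1\leq b\leq s_j-1$ we can therefore choose a point $c_{jb}$ that differs from $z_j$
exactly in the coordinates $2b-1$ and $2b$.
These points are at distance four from each other and at distance two from $z_j$.
Their unit balls are thus disjoint and lie in $B(z_j,3)\subseteq B(z_j,2s_j-3)$.

Altogether we have $d_\Y-1$ disjoint unit balls, so $|U|=(d_\Y-1)d_\X$.
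The set $\X\setminus U$ contains the complement of the given balls, so it has rank $d_\X$.
Proposition~\ref{prop:rank} gives $\dim(\RBM)+1\geq d_\X d_\Y$.

For (ii), let $c_{11},\ldots,c_{m1}$ be the centers of the covering balls, and choose the
other $c_k$ arbitrarily. Then $U=\X$, and Proposition~\ref{prop:rank} gives
$\dim(\RBM)+1\geq|\X|$.
In both cases eq.~\eqref{eq:upper} gives equality.
\end{proof}

The proposition also yields conditions that involve the hidden units only through $d_\Y$.
We claim no novelty for these. For binary hidden units they appear in \citet{MM15}; for larger
hidden units compare \citet{CGG}, \citet{MM17}, and \citet{AMO}.

\begin{corollary}\label{cor:codes}
If $\X$ contains $d_\Y$ disjoint unit balls, then $\dim(\RBM)=d_\X d_\Y-1$.
If $\X$ is a union of $d_\Y$ unit balls, then $\dim(\RBM)=|\X|-1$.
\end{corollary}
\begin{proof}
On a unit ball $B(c,1)$, the indicators $\one_{\{x_i=a\}}$ with $a\neq c_i$ restrict to the
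point masses at the neighbors of $c$. Together with $1$ they span all functions on the ball.
Hence $\rank(\Z)=|\Z|$ for every subset $\Z$ of a unit ball.
Now apply Proposition~\ref{prop:rank} to the centers of all but one of the given balls.
In the first case $\X\setminus U$ contains the remaining ball and has rank $d_\X$.
In the second it is contained in the remaining ball and has rank $|\X|-|U|$.
Conclude by eq.~\eqref{eq:upper}.
\end{proof}

\begin{example}
The ternary Hamming code of length four partitions $\X=\{0,1,2\}^4$ into nine unit balls.
Hence $\dim(\RBM)=\min\{9d_\Y,81\}-1$ for every $\Y$.
For instance, four ternary hidden units give dimension $80$, although neither hypothesis of
Theorem~\ref{thm:dim} holds in this case.
\end{example}

\section{Discussion}

In this note both theorems of \citet{MM15} are obtained from the map~\eqref{eq:F} at product
functions with small supports. Its values give the approximation bound, and its first
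derivatives give the dimension.
The computation also shows that the radii $2s_j-3$ are larger than necessary.
In the original proof they make room for $s_j-1$ concentric slices, each two Hamming spheres
thick. The Jacobian needs only $s_j-1$ disjoint unit balls, and these may lie anywhere.

Our argument concerns the probability model itself and does not determine the dimension of the
tropical model. Nor do we claim that Proposition~\ref{prop:rank} is always sharp: already for
mixtures, \citet{Draisma} settles cases by tropical methods that rook coverings alone do not
reach. It would be interesting to know how much more can be read off from the Jacobian when
point masses are replaced by product functions supported on edges or other small faces.

\end{document}
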